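# Critically separated nodes on two grids and a multiple Hilbert inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stability of trigonometric interpolation and of sparse super resolution depends on the conditioning of Vandermonde matrices with nodes on the torus. Kunis and Rolfes joined parts of the Fourier grid and of a shifted copy, and obtained critically separated nodes on the circle with logarithmically growing condition number. We show that in $d\ge2$ variables this is the borderline case of a phase transition in the $\ell^1$ length $s$ of the shift. With $N^d$ frequencies and a cross-polytope of one grid embedded in the other, the condition number is bounded for $s<1/2$, of order $\log N$ for $s=1/2$, and of order $N^{s-1/2}$ for $s>1/2$. Half a step in every coordinate thus gives $N^{(d-1)/2}$. These orders are the largest possible if the cross-polytope is replaced by any union of centred boxes. For arbitrary shapes, we prove the sharp bound for $s<1/2$, and weaker bounds for $s=1/2$ and for certain longer shifts.

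## 1 Introduction and known results

Let $d,n\in\mathbb N$, $N=2n+1$, and $Z=\{-n,\dots,n\}$. A finite set $X\subset(\mathbb R/\mathbb Z)^d$ has the Vandermonde matrix and the separation

$$A:=\left(\mathrm e^{2\pi\mathrm i k\cdot x}\right)_{x\in X,\,k\in Z^d},\qquad q:=\min_{x\ne x'}\min_{r\in\mathbb Z^d}|x-x'+r|_\infty .$$

For $d=1$ and $Nq>1$, one has $\operatorname{cond}A\le\sqrt{(Nq+1)/(Nq-1)}$, see [1, 9]. In the critical case $Nq=1$, Kunis and Rolfes [7] filled one half of the circle with points of the Fourier grid and the other half with midpoints of that grid. They proved

$$\operatorname{cond}A\ge c\log N$$

by an analogue of the following estimate of de Bruijn and Wilf [3] for the Hilbert matrix:

$$\|H_M\|\ge1-\frac{C}{\log^2M},\qquad H_M:=\frac1\pi\left(\frac1{a+b}\right)_{a,b=1}^M. \tag{1}$$

On the circle, two grids cannot produce faster growth. Chen, Lin and Zhang [2, Thm. 1.4] bound the inverse of the normalized Fourier matrix by $CN^{4\alpha-1}\log N$ when each node is moved by at most $\alpha\in[1/4,1/2)$ grid steps, and $\alpha=1/4$ covers the present situation. Two-valued perturbations of the integers are also studied in [11].

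In several variables, the general bounds in [6, 8] need $Nq$ to exceed a constant larger than one, and theorems of Kadec type [10] treat small perturbations of the grid. We are not aware of growth rates for two grids beyond these ranges.

Below, we find the threshold for the shift and construct an example with polynomial growth beyond it. We also show that the example has the largest possible order when the nodes of the first grid form a union of centred boxes. The new case is $d\ge2$.

The reduction in Lemma 2.1 comes from [7]. Passing to a square system and its Lagrange polynomials is also the approach of [2]. The tensor sum in Lemma 2.5 is the usual device for interpolation on lower sets [4]; see [5] for interpolation on two interlacing grids.

## 2 Specific setup and main result

Fix a shift $\tau\in(0,\frac12]^d$ and put $s:=\tau_1+\dots+\tau_d$. We identify $Z$ with $\mathbb Z/N\mathbb Z$, and $|x|$ always refers to the representative in $Z$. For nonempty $J,L\subset Z^d$, consider the nodes

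$$X=\left\{\frac jN:j\in J\right\}\cup\left\{\frac{\ell+\tau}N:\ell\in L\right\}.$$

We have $Nq\ge1$ if and only if $L$ is disjoint from $J^+:=J-\{0,1\}^d$. Such pairs $(J,L)$ are called *admissible*.

We call $J$ *solid* if it is a union of centred boxes, that is, if $j\in J$ and $|j'_\nu|\le|j_\nu|$ for all $\nu$ imply $j'\in J$. Examples are all centred $\ell^p$ balls and hyperbolic crosses. Our extremal example is

$$J_\diamond:=\{j\in Z^d:|j|_1\le R\},\qquad L_\diamond:=Z^d\setminus J_\diamond^+,\qquad R:=\lfloor n/2\rfloor,$$

with Vandermonde matrix $A_\diamond$, see Figure 1. With $\lambda(\ell):=\min\{|\ell|,|\ell+1|\}$ applied to each coordinate, we have $J_\diamond^+=\{\ell:|\lambda(\ell)|_1\le R\}$.

```
o   o   o   o   o   o   o   o

o   o   o           o   o   o
              *
o   o                   o   o
          *   *   *
o                           o
      *   *   *   *   *
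o                           o
          *   *   *
o   o                   o   o
              *
o   o   o           o   o   o

o   o   o   o   o   o   o   o
```

Fig. 1: Nodes from $J_\diamond$ (stars) and $L_\diamond$ (circles) near the origin, for $\tau=(\frac12,\frac12)$ and $R=2$.

Let $U$ map the values of $p(x)=\sum_{k\in Z^d}c_k\mathrm e^{2\pi\mathrm ik\cdot x/N}$ on $Z^d$ to its values on $Z^d+\tau$. This matrix is diagonal in the Fourier basis with eigenvalues $\mathrm e^{2\pi\mathrm ik\cdot\tau/N}$, and

$$U=U_{\tau_1}\otimes\dots\otimes U_{\tau_d},\qquad U_t(\ell,j)=\frac{(-1)^{\ell-j}\sin\pi t}{\pi[\ell-j+t]},\qquad [x]:=\frac N\pi\sin\frac{\pi x}N .$$

We write $\ell^2(J)$ for the vectors supported in $J$, and $P_J$ for the orthogonal projection onto them. Since $U$ is unitary,

$$T:=P_LUP_J,\qquad \delta:=\sqrt{1-\|T\|^2}=\min_{f\in\ell^2(J),\,\|f\|=1}\|P_{Z^d\setminus L}Uf\|.$$

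From now on $n$ is sufficiently large. Positive constants $c,C$, and those implied by $\asymp$, depend only on $d$ and $\tau$ and may change from line to line.

**Lemma 2.1** *We have*

$$\operatorname{cond}A=\sqrt{\frac{1+\|T\|}{1-\|T\|}},\qquad\textit{and hence}\qquad\frac1\delta\le\operatorname{cond}A\le\frac2\delta .$$

Proof. Regard $T$ as an $L\times J$ matrix. Then

$$N^{-d}AA^*=\begin{pmatrix}I&T^*\\T&I\end{pmatrix},$$

and the extreme eigenvalues of this matrix are $1\pm\|T\|$. □

**Lemma 2.2** *Let $(J,L)$ be admissible and let $S\subset\{1,\dots,d\}$ satisfy*

$$\sigma:=\sum_{\nu\in S}\left(\tfrac12-\tau_\nu\right)+\sum_{\nu\notin S}\tau_\nu\le\tfrac12 .$$

*Then $\delta\ge N^{-|S|/2}\cos\big(\pi\sigma(1-1/N)\big)>0$.*

Proof. Define $(Qf)(\ell):=2^{-|S|}\sum_{\epsilon\in\{0,1\}^S}f(\ell+\epsilon)$. Admissibility gives $P_LQP_J=0$. Since $\cos(\pi n/N)\ge1/N$, the eigenvalues of the normal matrix $U^*Q$ are $\rho_k\mathrm e^{\mathrm i\phi_k}$ with

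$$\rho_k=\prod_{\nu\in S}\cos\frac{\pi k_\nu}N\in[N^{-|S|},1],\qquad|\phi_k|\le\pi\sigma(1-1/N).$$

With $a:=\cos(\pi\sigma(1-1/N))$, it follows that

$$\|T\|^2\le\|U-aQ\|^2\le\max_k\left(1-2a^2\rho_k+a^2\rho_k^2\right)\le1-a^2N^{-|S|}.\qquad\square$$

The remaining estimates rest on univariate interpolation. Let $Y\subset Z$ and $t\in\mathbb C$ with $|t|\le3/4$. The $N$ points $(Y+t)\cup(Z\setminus Y)$ are distinct modulo $N$, so interpolation at them is uniquely solvable. Hence there is a projection $\Pi_Y$ onto $\ell^2(Y)$ whose kernel is $\ker P_YU_t$. Put

$$\omega_Y(x):=\sin(\pi x)\prod_{j\in Y}\frac{[x-j-t]}{[x-j]},\qquad w_Y(x):=\prod_{j\in Y\setminus\{x\}}\frac{[x-j-t]}{[x-j]} .$$

The function $\omega_Y$ is a constant times the product of the factors $[x-z]$ over the $N$ interpolation points $z$. Removing one factor leaves an $N$-periodic trigonometric polynomial of degree $n$. For $y\notin Y$, the vector $e_y-\Pi_Ye_y$ consists of the values of the Lagrange polynomial $\omega_Y(x)/(\omega_Y'(y)[x-y])$. Therefore

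$$\Pi_Y(x,y)=(-1)^{x-y}\frac{[t]}{[x-y]}\frac{w_Y(x)}{w_Y(y)},\qquad x\in Y,\ y\notin Y. \tag{2}$$

For $Y=\{-r,\dots,r\}$ we write $\Pi_r,\omega_r,w_r$, and we set $\Pi_{-1}:=0$ and $E_r:=\Pi_r-\Pi_{r-1}$. The ranges of the $\Pi_r$ increase and their kernels decrease, so $\Pi_r\Pi_{r'}=\Pi_{\min\{r,r'\}}$. Also, $\Pi_n=I$, and $E_r(x,y)=0$ unless $|x|\le r\le|y|$.

**Lemma 2.3** *For all $Y\subset Z$ and $|t|\le3/4$ we have $\|\Pi_Y\|\le N^C$. For $t\in\{\tau_1,\dots,\tau_d\}$ the following hold.*

*(a) For $0\le r\le n/2$ there is a vector $f_r$ supported in $\{-r,\dots,r\}$ with*

$$(-1)^xf_r(x)\ge\frac cN\ \text{ if }|x|\le r,\qquad (U_tf_r)(\ell)=0\ \text{ if }\lambda(\ell)<r,$$

$$|(U_tf_r)(\ell)|\le C(1+r)^{-t}\ \text{ if }\lambda(\ell)=r.$$

*(b) Let $|x|\le r\le|y|$, $D:=1+|y|-|x|$ and $m:=\lfloor(|x|+|y|)/2\rfloor$. Then*

$$|\Pi_m(x,y)|\le\frac CD,\qquad|E_r(x,y)|\le CD^{t-1}\big(1+\min\{r-|x|,|y|-r\}\big)^{-1-t}.$$

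Proof. Write $\langle k\rangle:=1+\operatorname{dist}(k,N\mathbb Z)$. For integers $k\not\equiv0$, the quotient $[k-t]/[k]$ is bounded away from zero and equals $1+O(1/\langle k\rangle)$, uniformly in $|t|\le3/4$. Thus $N^{-C}\le|w_Y|\le N^C$ on $Z$, and (2) gives the first claim.

Now let $t\in(0,\frac12]$, so that these quotients are positive. The function $\varphi(x)=\log|[x]|$ has $\varphi''(x)=-[x]^{-2}$. By Taylor's formula,

$$\varphi(k-t)-\varphi(k)=-t\left(\varphi(k+\tfrac12)-\varphi(k-\tfrac12)\right)+O(\langle k\rangle^{-2}),\qquad k\not\equiv0.$$

The bracket on the right vanishes for $k\equiv0$. Summing over $x-r\le k\le x+r$ and telescoping, we find

$$w_r(x)\asymp W(x):=\left(\frac{\langle x-r\rangle}{\langle x+r\rangle}\right)^t,\qquad x\in Z. \tag{3}$$

(a) Let $f_r$ consist of the values of $p_r(x):=\omega_r(x)/[x-r-t]$ on $Z$. The zeros of $p_r$ give both support statements. For $|x|\le r$,

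$$(-1)^xf_r(x)=\frac{\pi[t]\,w_r(x)}{[r+t-x]}\asymp\langle x-r\rangle^{t-1}\langle x+r\rangle^{-t}\ge\frac1N .$$

The equation $\lambda(\ell)=r$ means $\ell\in\{r,-r-1\}$. At these points,

$$|p_r(r+t)|=\frac{\sin\pi t}{[t]\,w_r(-r)}\asymp(1+r)^{-t},\qquad|p_r(-r-1+t)|=\frac{\sin\pi t}{[2r+1]\,w_r(r+1)}\asymp(1+r)^{t-1}.$$

Since $t\le\frac12$, this proves (a).

(b) Put $u:=1+r-|x|$ and $v:=1+|y|-r$, so that $u+v=D+1$. Further, put

$$a:=\langle x-r\rangle,\quad a':=\langle x+r\rangle,\quad b:=\langle y-r\rangle,\quad b':=\langle y+r\rangle,\quad\theta:=\frac{ab'}{a'b}.$$

Then $a,a'\ge u$ and $b,b'\ge v$. From $E_r=(I-\Pi_{r-1})\Pi_r$ we obtain

$$E_r(x,y)=\sum_{|z|=r}(I-\Pi_{r-1})(x,z)\,\Pi_r(z,y).$$

By (2) and (3), the two factors have modulus at most $CW(x)/(W(z)\langle x-z\rangle)$ and $CW(z)/(W(y)\langle z-y\rangle)$. This includes the cases $|x|=r$ and $|y|=r$, where the respective factor is a Kronecker delta. Hence

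$$|E_r(x,y)|\le C\theta^t\left(\frac1{ab}+\frac1{a'b'}\right).$$

The triangle inequalities $b'\le a+a'+b$ and $a\le a'+b+b'$ yield

$$\theta\le a^2\left(\frac1{u^2}+\frac2{uv}\right),\qquad\theta\le b'^2\left(\frac1{v^2}+\frac2{uv}\right).$$

We use the first bound in the first term and the second bound in the second. As $2t\le1$,

$$|E_r(x,y)|\le\frac C{uv}\left(\Big(1+\frac{2u}v\Big)^t+\Big(1+\frac{2v}u\Big)^t\right)\le CD^{t-1}\min\{u,v\}^{-1-t}.$$

The bound on $\Pi_m$ is trivial for $|x|=|y|$. Otherwise take $r=m$ in the above notation. Then $u,v\ge D/2$ and $\langle x-y\rangle\ge D$, so both $a/b$ and $b'/a'$ are at most $3\langle x-y\rangle/D$. Now (2) and (3) give

$$|\Pi_m(x,y)|\le\frac{C\theta^t}{\langle x-y\rangle}\le C\langle x-y\rangle^{2t-1}D^{-2t}\le\frac CD.\qquad\square$$

For $t=\frac12$, the vector $f_r$ has the same inverse square root profile as the approximate eigenvector in [7]. A tensor product of such vectors is supported in a box, and the support of its image under $U$ touches this box only at the corners. We add these products over many boxes inscribed in the cross-polytope. They accumulate in the interior, while the errors at the corners fall on distinct points.

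**Lemma 2.4** *For the pair $(J_\diamond,L_\diamond)$ we have*

$$\delta\le CN^{1/2-s}\quad\text{if }s>\tfrac12,\qquad\qquad\|T\|\ge\sin\pi s-\frac C{\log^2N}\quad\text{if }s\le\tfrac12 .$$

Proof. The set $\mathcal R:=\{r\in\mathbb N^d:|r|_1=R,\ \min_\nu r_\nu\ge R/(2d)\}$ has $\asymp N^{d-1}$ elements. Using Lemma 2.3(a) with $t=\tau_\nu$ in the $\nu$th factor, define

$$f:=\sum_{r\in\mathcal R}f_{r_1}\otimes\dots\otimes f_{r_d}\in\ell^2(J_\diamond).$$

At a point with $|x|_\infty\le R/(2d)$, all summands have the same sign and modulus at least $cN^{-d}$. Thus $|f(x)|\ge c/N$ there, and $\|f\|\ge cN^{d/2-1}$.

Let $\ell\in J_\diamond^+$, so that $|\lambda(\ell)|_1\le R$. The summand $r$ contributes to $(Uf)(\ell)$ only if $\lambda(\ell_\nu)\ge r_\nu$ for all $\nu$. This forces $r=\lambda(\ell)$. Consequently, $Uf$ has at most $2^d|\mathcal R|$ nonzero entries in $J_\diamond^+$, each of modulus at most $CN^{-s}$. Therefore

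$$\delta\le C\,\frac{N^{(d-1)/2-s}}{N^{d/2-1}}=CN^{1/2-s}.$$

For $s\le\frac12$, we work near one facet. Put $M:=\lfloor N^{1/2}\rfloor$ and $B:=\lfloor N^{1/4}\rfloor$. Let $\chi$ be the indicator of $\{0,\dots,\lfloor R/(2d)\rfloor\}^{d-1}$, scaled to norm one. Let $g$ and $g'$ be unit vectors supported in $\{R-M+1,\dots,R\}$ and $\{R+1,\dots,R+M\}$, respectively. The map

$$(Fg)(j):=g(j_1+\dots+j_d)\,\chi(j_2,\dots,j_d)$$

is an isometry, and $Fg\in\ell^2(J_\diamond)$, $Fg'\in\ell^2(L_\diamond)$.

A frequency $\kappa$ of $g$ and a frequency $k'$ of $\chi$ produce the frequency $(\kappa,\kappa+k'_2,\dots,\kappa+k'_d)$ of $Fg$. If $|\kappa|\le n-B$ and $|k'|_\infty\le B$, no reduction modulo $N$ occurs. The corresponding eigenvalue of $U$ is then $\mathrm e^{2\pi\mathrm i\kappa s/N}+O(B/N)$.

For the unitary Fourier transform, we have $|\hat g(\kappa)|^2\le M/N$ and $|\hat\chi(k')|^2\le C\prod_\nu\langle k'_\nu\rangle^{-2}$. Hence the other frequencies carry squared norm at most $2BM/N+C/B$. We conclude that

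$$\|UFg-FU_sg\|\le CN^{-1/8},\qquad\text{and so}\qquad\|T\|\ge|\langle U_sg,g'\rangle|-CN^{-1/8}.$$

Up to signs of rows and columns, the relevant block of $U_s$ has the entries

$$\frac{\sin\pi s}{\pi[a+b-1+s]}\ge\frac{\sin\pi s}{\pi(a+b)},\qquad a,b=1,\dots,M.$$

Its norm is thus at least $\sin(\pi s)\|H_M\|$. Maximizing over $g,g'$ and applying (1) completes the proof. □

We turn to the matching upper bounds. For solid $J$, put

$$\Pi:=\sum_{r\in J\cap\{0,\dots,n\}^d}E_{r_1}\otimes\dots\otimes E_{r_d},$$

where the $\nu$th factor is formed with $t=\tau_\nu$.

**Lemma 2.5** *Let $J$ be solid. For every complex shift with $|\tau|_\infty\le3/4$, the matrix $P_JUP_J$ is invertible on $\ell^2(J)$, and*

$$\Pi=(P_JUP_J)^{-1}P_JU,\qquad\|\Pi\|\le N^C .$$

*For a real shift and $L\cap J=\emptyset$, we have $1/\delta\le\|\Pi\|$.*

Proof. In one variable, $E_re_y=0$ for $r>|y|$ and $\sum_{r\le|y|}E_re_y=e_y$. Since $J$ is solid, $\Pi$ is therefore the identity on $\ell^2(J)$.

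Next, $E_rU_t^{-1}e_\ell=0$ for $r<|\ell|$. If $r\in J$ and $\ell\notin J$, then $r_\nu<|\ell_\nu|$ for some $\nu$. Hence $\Pi U^{-1}e_\ell=0$ for $\ell\notin J$, that is, $\Pi=\Pi U^{-1}P_JU$. In particular,

$$f=\Pi U^{-1}P_JUf,\qquad f\in\ell^2(J).$$

This proves invertibility and the formula for $\Pi$. For a real shift, it also gives $\|f\|\le\|\Pi\|\,\|P_JUf\|\le\|\Pi\|\,\|P_{Z^d\setminus L}Uf\|$. The bound $N^C$ follows from Lemma 2.3 and the triangle inequality. □

**Lemma 2.6** *If $s>\frac12$ and $J$ is solid, then $\|\Pi\|\le CN^{s-1/2}$.*

Proof. We first isolate differences of the indicator of $J$. In one variable, let $\xi:=|x|\le\eta:=|y|$ and $m:=\lfloor(\xi+\eta)/2\rfloor$. Every function $\beta$ on $\{0,\dots,n\}$ satisfies

$$\begin{aligned}\sum_rE_r(x,y)\beta(r)={}&\Pi_m(x,y)\,\beta(\xi)+\sum_{\xi<r\le m}E_r(x,y)\big(\beta(r)-\beta(\xi)\big)\\&+(I-\Pi_m)(x,y)\,\beta(\eta)+\sum_{m<r<\eta}E_r(x,y)\big(\beta(r)-\beta(\eta)\big).\end{aligned}\tag{4}$$

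Define the symmetric matrices $G_\alpha(\xi,\eta):=(1+|\xi-\eta|)^{\alpha-1}$ on $\{0,\dots,n\}$, and set

$$K_{\nu,0}:=G_0,\qquad K_{\nu,h}:=h^{-1-\tau_\nu}G_{\tau_\nu}\quad(h\ge1).$$

Each term of (4) is an evaluation of $\beta$, to which we assign $h=0$, or a difference of step $h\ge1$. It is based at $\xi$ or at $\eta$. By Lemma 2.3(b) with $t=\tau_\nu$, its coefficient has modulus at most $CK_{\nu,h}(\xi,\eta)$.

Now apply (4) in every coordinate to the indicator $\beta$ of $J\cap\{0,\dots,n\}^d$. Let $S$ be the set of coordinates based at $\xi$, and let $h\in\{0,\dots,n\}^d$ collect the steps. The corresponding mixed difference of $\beta$ has step $h_\nu$ for $\nu\in S$ and step $-h_\nu$ for $\nu\notin S$, with no difference taken where $h_\nu=0$. Its modulus is at most $2^d$. Denote by $\Gamma=\Gamma_{S,h}\subset\{0,\dots,n\}^d$ the set where it is defined and nonzero.

On each coordinate line, $\beta$ is a monotone sequence of zeros and ones. Therefore

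$$\Gamma\text{ has at most }2^dh_\nu\text{ points on each line in direction }\nu,\quad\text{provided }h_\nu\ge1. \tag{5}$$

For a set $V$ of coordinates, let $K_V$ act as $K_{\nu,h_\nu}$ in the coordinates $\nu\in V$ and as the identity in the others. With $\xi_\nu=|x_\nu|$ and $\eta_\nu=|y_\nu|$, we have shown that

$$|\Pi(x,y)|\le C\sum_{S,h}1_\Gamma(\xi_S,\eta_{S^c})\prod_\nu K_{\nu,h_\nu}(\xi_\nu,\eta_\nu)=C\sum_{S,h}(K_{S^c}P_\Gamma K_S)(\xi,\eta).$$

The map $x\mapsto\xi$ is at most $2^d$ to one, so

$$\|\Pi\|\le C\sum_{S,h}\|K_{S^c}P_\Gamma\|\,\|K_SP_\Gamma\|. \tag{6}$$

Put $\gamma_\nu:=\tau_\nu/s$ and $\varepsilon_\nu:=\tau_\nu-\gamma_\nu/2>0$. Then $\sum\gamma_\nu=1$ and $\sum\varepsilon_\nu=s-\frac12$. We claim that

$$\|K_VP_\Gamma\|\le C\prod_{\nu\in V}N^{\varepsilon_\nu}(1+h_\nu)^{-1-\varepsilon_\nu}. \tag{7}$$

Coordinates with $h_\nu=0$ can be split off, since $\|G_0\|\le C\log N\le CN^{\varepsilon_\nu}$. So assume $h_\nu\ge1$ on $V$. For $0<t\le\frac12$ and $D=1+|\xi-\eta|$, splitting the sum at distance $2D$ from $\xi$ gives

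$$(G_t^2)(\xi,\eta)\le CD^{2t-1}+C\sum_{2D<k\le N}k^{2t-2}\le CD^{2t-1}\log(\mathrm eN/D).$$

We bound the norm of the symmetric matrix $P_\Gamma K_V^2P_\Gamma$ by its largest row sum. Fix a row $\xi$. Only those $\eta\in\Gamma$ that agree with $\xi$ outside $V$ contribute. Group them according to $D_\nu\le1+|\xi_\nu-\eta_\nu|<2D_\nu$ for $\nu\in V$, where the $D_\nu\le N$ are powers of two. By (5), one group has at most

$$C\min\left\{1,\min_{\nu\in V}\frac{h_\nu}{D_\nu}\right\}\prod_{\nu\in V}D_\nu\le C\prod_{\nu\in V}D_\nu\left(\frac{h_\nu}{D_\nu}\right)^{\gamma_\nu}$$

points, where we used $\sum_{\nu\in V}\gamma_\nu\le1$. Summing over powers of two $D$, we obtain

$$\|K_VP_\Gamma\|^2\le C\prod_{\nu\in V}\left(h_\nu^{-2-2\tau_\nu+\gamma_\nu}\sum_{D\le N}D^{2\varepsilon_\nu}\log\frac{\mathrm eN}D\right)\le C\prod_{\nu\in V}h_\nu^{-2-2\varepsilon_\nu}N^{2\varepsilon_\nu}.$$

This is (7). After inserting it into (6), the sum over $h$ is bounded independently of $N$, and the lemma follows. □

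**Lemma 2.7** *Let $s=\frac12$ and $L\cap J=\emptyset$. Then $1/\delta\le C\log^2N$. If $J$ is solid, then $1/\delta\le C\log N$.*

Proof. Let $J$ be solid, and let $\Pi(z)$ be the matrix of Lemma 2.5 for the shift $z\tau$. It is holomorphic and of norm at most $N^C$ for $|z|\le3/2$.

For this shift, $U$ is normal with eigenvalues $\mathrm e^{\mathrm iz\phi_k}$, where $\phi_k=2\pi k\cdot\tau/N\in(-\frac\pi2,\frac\pi2)$. Put $\varepsilon:=1/\log N$. For $|z|\le1-\varepsilon$, these eigenvalues have modulus at most $C$ and real part at least $c\varepsilon$. Thus $\operatorname{Re}\langle Uf,f\rangle\ge c\varepsilon\|f\|^2$, which gives $\|\Pi(z)\|\le C/\varepsilon$. Hadamard's three circles theorem for the radii $1-\varepsilon$, $1$, $3/2$ now yields

$$1/\delta\le\|\Pi(1)\|\le\frac C\varepsilon N^{C\varepsilon}\le C\log N.$$

In one variable, Lemma 2.3 supplies the bound $N^C$ for every set $Y$. The same argument therefore gives $\|\Pi_Y\|\le C\log N$ for $t=\frac12$ and all $Y$. Now let $J\subset Z^d$ be arbitrary and $U':=U_{1/2}\otimes I\otimes\dots\otimes I$. Applying the univariate bound on each line in the first direction, we get

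$$\|f\|\le C\log N\,\|P_JU'f\|,\qquad f\in\ell^2(J). \tag{8}$$

The angle $\phi_k$ is a convex combination of the angles $\pi k_\nu/N\in(-\frac\pi2,\frac\pi2)$ with weights $2\tau_\nu$. If $\phi_k\ge0$, then $\frac\pi2-\phi_k\ge2\tau_1(\frac\pi2-\pi k_1/N)$, and the case $\phi_k<0$ is symmetric. Hence $|\phi_k-\pi k_1/N|\le C\cos\phi_k$. For a unit vector $f\in\ell^2(J)$ attaining $\delta$, this implies

$$\|(U-U')f\|^2\le C\operatorname{Re}\langle Uf,f\rangle\le C\|P_JUf\|\le C\delta.$$

Now (8) gives $1\le C\log N\,(\delta+\sqrt\delta)$, and so $\delta\ge c/\log^2N$. □

**Theorem 2.8** *Let $\tau\in(0,\frac12]^d$ and $s=\tau_1+\dots+\tau_d$. There are constants $c,C>0$, depending only on $d$ and $\tau$, such that the following hold for all sufficiently large odd $N$ and all admissible pairs $(J,L)$.*

*(i) If $s<\frac12$, then*

$$\operatorname{cond}A\le\frac{1+\sin\pi s}{\cos\pi s}=\lim_{N\to\infty}\operatorname{cond}A_\diamond .$$

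*(ii) If $s=\frac12$, then $\operatorname{cond}A\le C\log^2N$. Moreover,*

$$\operatorname{cond}A_\diamond\ge c\log N,\qquad\textit{and}\qquad\operatorname{cond}A\le C\log N\quad\textit{for solid }J.$$

*(iii) If $s>\frac12$, then*

$$\operatorname{cond}A_\diamond\ge cN^{s-1/2},\qquad\textit{and}\qquad\operatorname{cond}A\le CN^{s-1/2}\quad\textit{for solid }J.$$

*(iv) Without any assumption on the shape of $J$, the matrix $A$ has full row rank if $d=2$, and*

$$\operatorname{cond}A\le\begin{cases}2N^{d/2},&\tau=(\frac12,\dots,\frac12),\\[2pt]2N^{(d-1)/2}/\cos\pi t,&\tau=(\frac12,\dots,\frac12,t),\ t<\frac12,\\[2pt]2\sqrt N/\sin(\pi|\tau_1-\tau_2|),&d=2,\ \tau_1\ne\tau_2.\end{cases}$$

Proof. We use Lemma 2.1 throughout. All lower bounds come from Lemma 2.4. For $s<\frac12$, Lemma 2.2 with $S=\emptyset$ gives $\|T\|\le\sin\pi s$, which completes (i). The upper bounds in (ii) are Lemma 2.7, and the one in (iii) follows from Lemmata 2.5 and 2.6.

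For the first two bounds in (iv), apply Lemma 2.2 with $S=\{1,\dots,d\}$ and with $S=\{1,\dots,d-1\}$. For $d=2$, let $S$ consist of one index at which $\tau_\nu$ is largest. Then $\sigma=\frac12-|\tau_1-\tau_2|\le\frac12$, which gives full row rank and the last bound. □

**Remark 2.9** For $d\ge2$ and $\tau=(\frac12,\dots,\frac12)$, the theorem is a multiple Hilbert inequality with remainder. For admissible pairs with solid $J$, it states that

$$\left\|\frac1{N^d}\left(\prod_{\nu=1}^d\csc\frac{\pi(\ell_\nu-j_\nu+\frac12)}N\right)_{\ell\in L,\,j\in J}\right\|\le1-\frac c{N^{d-1}},$$

and the cross-polytope attains this order of the remainder. The term $1/\log^2N$ of [3, 7] is thus replaced by a power of $N$.

The upper bounds in (i)–(iii) use only $L\cap J=\emptyset$, and enlarging $L$ cannot decrease $\|T\|$. These three statements therefore also hold for the square matrices with $L=Z^d\setminus J$. After a translation, these arise from the Fourier grid by moving each node by $\pm\tau/2$ grid steps. For such two-valued perturbations, the sharp condition of Kadec type is $|\tau/2|_1<\frac14$.

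For arbitrary $J$, $d\ge2$ and $s\ge\frac12$, we have not determined the exact worst-case order. For $\tau=(\frac12,\dots,\frac12,t)$ with $t<\frac12$, the exponents in (iii) and (iv) differ by $\frac12-t$, so they meet as $t\uparrow\frac12$. At $t=\frac12$ itself, our bounds place the worst case between $cN^{(d-1)/2}$ and $2N^{d/2}$. Whether a set that is not solid can exceed the order of the cross-polytope remains open.
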